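\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\def\A{\mathbf{A}} \def\H{\mathbf{H}} \def\I{\mathbf{I}} \def\J{\mathbf{J}}
\def\K{\mathbf{K}} \def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\Q{\mathbf{Q}}
\def\S{\mathbf{S}} \def\W{\mathbf{W}} \def\X{\mathbf{X}}
\def\a{\boldsymbol{a}} \def\b{\boldsymbol{b}} \def\e{\boldsymbol{e}}
\def\u{\boldsymbol{u}} \def\v{\boldsymbol{v}} \def\w{\boldsymbol{w}}
\def\x{\boldsymbol{x}} \def\y{\boldsymbol{y}} \def\z{\boldsymbol{z}}
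\def\bxi{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Symmetrizing Nonlinear Denoisers that are Nonexpansive in a Weighted Norm:\\ A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In plug-and-play (PnP) regularization, a denoiser takes the place of the proximal map in an iterative solver.
Non-symmetric linear denoisers such as kernel filters are known to be proximal maps of convex functions in a weighted Euclidean norm, and several convergence guarantees rest on this change of norm.
In this paper, we determine what the change of norm is worth for nonlinear denoisers.
We first prove that the locally uniform limits of such scaled proximal maps are exactly the continuous maps that are block triangular in some basis, with standard proximal maps on the diagonal.
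Our main result concerns the mean squared error under white Gaussian noise of a given level.
If a denoiser is nonexpansive in an inner product whose matrix has condition number at most $\kappa$, then there is a single convex regularizer whose standard proximal map has at most $2(3+\sqrt{\ln\kappa})^2$ times its error, at every image and in every dimension.
The factor $(2+o(1))\ln\kappa$ is optimal as $\kappa\to\infty$, already for diagonally scaled proximal maps; for linear denoisers, the factor is known to be $1$.
As a consequence, for a fixed ratio of denoising error to noise variance, a suitable convex regularizer reconstructs an image stably from $O(1+\ln\kappa)$ Gaussian measurements, whereas the regularizer used by scaled PnP can fail with about $\kappa/\ln^3\kappa$ measurements.
We prove that these regularizers exist, but do not give an efficient way to compute them.
\end{abstract}

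\begin{IEEEkeywords}
plug-and-play regularization, nonlinear denoiser, scaled proximal map, symmetrization, optimal transport.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} imaging tasks require an image $\bxi\in\R^n$ to be estimated from data $\b\approx\A\bxi$, where $\A\in\R^{m\times n}$ models the acquisition.
The variational approach minimizes $f+g$, where the loss $f$ measures agreement with the data and the regularizer $g$ describes plausible images.
For convex $f$ and $g$, this can be done by algorithms such as FISTA and ADMM, which access $g$ through its proximal map
\begin{equation*}
\prox_g(\y):=\argmin_{\x\in\R^n}\ \tfrac12\|\x-\y\|_2^2+g(\x).
\end{equation*}
Unless stated otherwise, a \emph{regularizer} in this paper is a closed proper convex function.

\subsection{Plug-and-Play Regularization}
The plug-and-play (PnP) method \cite{venkat,sreehari} runs these algorithms with a denoiser in place of $\prox_g$.
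If the denoiser is itself a proximal map, as is the case for a class of symmetric linear filters \cite{sreehari,teodoro}, then the usual guarantees of convergence and optimality remain in force.
Gavaskar, Athalye, and Chaudhury \cite{gac} showed that symmetry can be dispensed with.
A matrix that is diagonalizable with eigenvalues in $[0,1]$ is the proximal map of a regularizer $\Phi$, provided that distances are measured by $\|\x\|_\H=(\x^\top\H\x)^{1/2}$ for a suitable positive definite $\H$.
This covers nonlocal means (NLM) with a fixed positive semidefinite kernel, for which $\H$ is diagonal.
Their \emph{scaled} PnP algorithms work in this norm and minimize $f+\rho\Phi$, where $\rho>0$ is a parameter of the algorithm.

\subsection{Motivation}
There are thus two ways to obtain guarantees for a non-symmetric denoiser.
One can keep the denoiser and change the norm.
Alternatively, one can \emph{symmetrize} it, by which we mean replace it with a standard proximal map.
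For linear denoisers, the second option costs nothing in accuracy.
By a result of Cohen \cite{cohen}, every linear denoiser can be replaced by a symmetric one, with eigenvalues in $[0,1]$, whose mean squared error is no larger at any image.

The denoisers of greatest interest are nonlinear, and their treatment was left open in \cite{gac}.
This leads to the following questions:
\begin{enumerate}[(i)]
\item Which nonlinear denoisers can be obtained from proximal maps when $\H$ is free?
\item Can a denoiser that is proximal, or just nonexpansive, in a weighted norm be more accurate than every standard proximal map? If so, by how much?
\end{enumerate}
The second question asks whether a change of norm enlarges what convergent denoisers can achieve, or only offers a convenient way to analyze them.

\subsection{Contributions}
Our results are as follows.
All denoising errors are mean squared errors under white Gaussian noise of a fixed level, and $\kappa$ is an upper bound on the condition number of $\H$.
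\begin{enumerate}[(i)]
\item In Theorem~\ref{thm:closure}, we characterize the locally uniform limits of scaled proximal maps.
They process the blocks of a linear decomposition of the image in order, with arbitrary continuous dependence on the earlier blocks.
In particular, on a finite set of inputs, any denoiser can be approximated by scaled proximal maps in all but one pixel.
\item In Theorem~\ref{thm:main}, our main result, we prove that a denoiser which is nonexpansive in $\|\cdot\|_\H$ can be symmetrized at the cost of a factor $2(3+\sqrt{\ln\kappa})^2$ in error, simultaneously at all images.
Theorem~\ref{thm:sharp} shows that the leading term $2\ln\kappa$, including its constant, cannot be improved.
Thus, the gain from a weighted norm is unbounded for nonlinear denoisers, but it grows only logarithmically.
\item In Theorem~\ref{thm:anynorm}, we allow an arbitrary norm, or only a bound on the spectral radius of the Jacobian.
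The condition number then disappears, at the price of an additive term that depends on the size of the image and, in the latter case, a term involving the Jacobian.
\item For reconstruction from Gaussian measurements, we show that the logarithmic dependence on $\kappa$ carries over to the number of measurements (Corollary~\ref{cor:cs}).
It does not carry over if one uses the regularizer $\Phi$ of scaled PnP (Proposition~\ref{prop:fail}).
\end{enumerate}
The symmetrization results are existence theorems.
We do not claim that off-the-shelf denoisers such as BM3D or DnCNN satisfy their hypotheses.

\subsection{Organization}
Section~\ref{sec:bg} collects background material and related work.
Limits of scaled proximal maps are characterized in Section~\ref{sec:closure}.
The cost of symmetrization is determined in Section~\ref{sec:main}, and applied to reconstruction in Section~\ref{sec:pnp}.
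Section~\ref{sec:conc} concludes the paper.
The remaining proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\x,\y\rangle_\H=\x^\top\H\y$.
The identity map is $\id$, and $\nabla\cD$ is the Jacobian of $\cD\colon\R^n\to\R^n$.
The vector $\w$ is standard Gaussian in $\R^n$ and independent of the image; its density is $\gamma$.
The error of $\cD$ at the image $\bxi$ and noise level $\sigma$ is
\begin{equation*}
\mse_\sigma(\cD,\bxi):=\E_{\w}\,\|\cD(\bxi+\sigma\w)-\bxi\|_2^2 .
\end{equation*}
Passing from $\cD$ to $\y\mapsto\cD(c\y)/c$, $c>0$, only changes the unit of intensity and preserves every class of denoisers considered below.
We may therefore fix the value of $\sigma$ in each proof.

\section{Background}
\label{sec:bg}
\subsection{Scaled Proximal Maps and Moreau's Theorem}
For a symmetric positive definite $\H$, the \emph{$\H$-scaled proximal map} of a regularizer $\Phi$ is
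\begin{equation*}
\prox_{\Phi,\H}(\y):=\argmin_{\x\in\R^n}\ \tfrac12\|\x-\y\|_\H^2+\Phi(\x).
\end{equation*}
Equivalently, $\x=\prox_{\Phi,\H}(\y)$ if and only if $\H(\y-\x)\in\partial\Phi(\x)$.
The case $\H=\I$ gives the \emph{standard} proximal maps.

\begin{theorem}[{\cite[Cor.~10.c]{moreau}}]
\label{thm:moreau}
A map $\cD$ is the $\H$-scaled proximal map of some regularizer if and only if it is nonexpansive in $\|\cdot\|_\H$ and $\H\cD=\nabla\psi$ for a differentiable convex function $\psi$.
\end{theorem}

It follows that the set $\cC$ of standard proximal maps on $\R^n$ is convex and closed under locally uniform limits.
Our main result applies to the following larger class.

\begin{definition}
Let $\kappa\geq1$.
A denoiser $\cD\colon\R^n\to\R^n$ is \emph{$\kappa$-pseudocontractive} if it is Lipschitz continuous and there is a symmetric $\H$ with $\I\preceq\H\preceq\kappa\I$ such that
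\begin{equation}
\label{eq:pseudo}
\langle\cD(\y)-\cD(\y'),\y-\y'\rangle_\H\leq\|\y-\y'\|_\H^2\qquad\forall\,\y,\y'\in\R^n .
\end{equation}
\end{definition}

This includes every denoiser that is proximal, averaged, or nonexpansive with respect to a matrix of condition number at most $\kappa$.
The Lipschitz constant will not enter any of our bounds.

\subsection{Prior Work on PnP Regularization and Symmetrization}
Inner products induced by a linear denoiser were used to prove convergence of PnP in \cite{gac,nair}, and linear convergence in \cite{sinha25}.
Nonlinear examples of scaled proximal maps, built from frame shrinkage, appear in \cite{ppnn}.
Procedures for symmetrizing kernel denoisers are given in \cite{milanfar,sreehari}, and are used with trained weights in \cite{sinha26}.
These procedures, like Cohen's theorem, concern denoisers that are linear once their weights are fixed.

For nonlinear denoisers, convergence is commonly obtained by imposing a condition in the Euclidean norm, such as firm nonexpansiveness \cite{pesquet} or \eqref{eq:pseudo} with $\H=\I$ \cite{wei}.
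Another approach uses proximal maps of nonconvex functions \cite{hurault,pritchard}.
That class contains the Bayes denoisers \cite{gribonval}, but the resulting guarantees concern stationary points.
Convexity does restrict accuracy: Celentano and Montanari \cite{cm} exhibit gaps between Bayes estimators and permutation-invariant convex penalties in regression.
The benchmark in the present paper is an arbitrary given denoiser, and the comparison is made at each image.
We are not aware of published work that determines how such a comparison depends on the norm.

\subsection{Optimal Transport to a Gaussian}
The next statement combines Brenier's theorem \cite{brenier}, the regularity of transport maps between smooth positive densities on $\R^n$ \cite{cef}, and Caffarelli's contraction theorem \cite{caffarelli} in the form given in \cite{chewi}.

\begin{theorem}[\cite{brenier,cef,caffarelli,chewi}]
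\label{thm:ot}
Let $p=e^{-U}$ be a probability density on $\R^n$, where $U$ is smooth and $\nabla^2U\preceq\I$.
Then there is a $C^1$ diffeomorphism $\cT$ of $\R^n$, equal to the gradient of a convex function, that maps $p$ to $\gamma$.
It satisfies $\mathbf{0}\prec\nabla\cT\preceq\I$ and $p=(\gamma\circ\cT)\det\nabla\cT$.
\end{theorem}

We also use Gaussian integration by parts: $\E\,\w^\top\K h(\w)=\E\tr(\K\nabla h(\w))$ for every Lipschitz map $h$ and fixed matrix $\K$.

\section{Which Nonlinear Denoisers are Limits of Scaled Proximal Maps?}
\label{sec:closure}
In this section, we place no restriction on the condition number of $\H$.

\begin{definition}
A continuous map $\cD\colon\R^n\to\R^n$ is a \emph{cascade} if, in some basis of $\R^n$, the coordinates can be split into blocks $\y=(\y_1,\ldots,\y_B)$ such that the following hold for each $k$:
\begin{enumerate}[(i)]
\item The $k$-th block $\cD_k(\y)$ of the output depends only on $\y_1,\ldots,\y_k$.
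\item For fixed $\y_1,\ldots,\y_{k-1}$, the map $\y_k\mapsto\cD_k(\y)$ is a standard proximal map.
\end{enumerate}
\end{definition}

An example is wavelet soft-thresholding in which the thresholds at each scale are computed from the coarser scales by an arbitrary continuous network.

\begin{theorem}
\label{thm:closure}
For $\cD\colon\R^n\to\R^n$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $\cD$ is a locally uniform limit of scaled proximal maps $\prox_{\Phi_t,\H_t}$.
\item $\cD$ is a cascade.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix-\ref{app:closure}.
\end{IEEEproof}

The use of rapidly decreasing weights to produce triangular maps comes from \cite{cgs}, where it is shown that Brenier maps for such weights converge to the Knothe rearrangement.

\begin{corollary}
\label{cor:digital}
Let $\mathcal{Y}\subset\R^n$ be finite, $\mathcal{F}\colon\mathcal{Y}\to\R^n$ be arbitrary, and $\varepsilon>0$.
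There is a scaled proximal map $\cD$ such that, for all $\y\in\mathcal{Y}$, we have $|\cD(\y)_1-y_1|\leq\varepsilon$ and $|\cD(\y)_i-\mathcal{F}(\y)_i|\leq\varepsilon$ for $i\geq2$.
\end{corollary}
\begin{IEEEproof}
Choose $\a$ with $a_1=1$ and with the other entries small, such that $\y\mapsto\a^\top\y$ is injective on $\mathcal{Y}$.
Use the blocks $\a^\top\y$ and $(y_2,\ldots,y_n)$.
Let the first output block be $\a^\top\y$.
Let the second be a continuous function of $\a^\top\y$ that equals $(\mathcal{F}(\y)_i)_{i\geq2}$ on $\mathcal{Y}$.
This is a cascade, since the identity and the constant maps are proximal.
On $\mathcal{Y}$, its first pixel differs from $y_1$ by $\sum_{i\geq2}a_i(y_i-\mathcal{F}(\y)_i)$, which can be made arbitrarily small.
Now apply Theorem~\ref{thm:closure}.
\end{IEEEproof}

Thus, on the set of $8$-bit images and apart from one pixel, NLM, BM3D, and DnCNN all agree with scaled proximal maps to any precision.
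The bare existence of $\H$ therefore says little about a denoiser, and its condition number has to be taken into account.

\section{What Does Symmetrization Cost?}
\label{sec:main}
\subsection{Auxiliary Results}
We first construct a proximal map for a given prior.
The coupling and the determinant inequality below are those used in transport proofs of Talagrand's inequality \cite{talagrand,cordero}.

Let $\bxi$ be a random image with finitely many values, and let $\y=\bxi+\w$.
The density $p=e^{-U}$ of $\y$ satisfies $\nabla^2U(\y)=\I-\mathrm{Cov}(\bxi\mid\y)\preceq\I$.
Let $\cT$ be given by Theorem~\ref{thm:ot}, and set
\begin{equation}
\label{eq:Delta}
\Q:=\I-\nabla\cT(\y),\qquad\Delta:=\E\tr\Q .
\end{equation}
Note that $\mathbf{0}\preceq\Q\prec\I$ and that $\cT(\y)$ is standard Gaussian.

\begin{lemma}
\label{lem:transport}
The map $\cP=\id-\cT$ belongs to $\cC$, and
\begin{equation}
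\label{eq:otrisk}
\E\,\|\cP(\y)-\bxi\|_2^2=2\Delta,\qquad\E\,\w^\top\cP(\y)=\Delta .
\end{equation}
Moreover, let $\Psi\colon\R^n\to\R^n$ be injective, Lipschitz, and $C^1$, with $\det\nabla\Psi>0$.
If an integrable random variable $L$ satisfies $L\leq\ln\det\nabla\Psi(\y)-\ln\det(\I-\Q)$, then
\begin{equation}
\label{eq:entropy}
\E L\leq\tfrac12\big(\E\,\|\Psi(\y)\|_2^2-n\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The map $\cP$ is a gradient whose Jacobian lies between $\mathbf{0}$ and $\I$, so $\cP\in\cC$ by Theorem~\ref{thm:moreau}.
Integration by parts gives $\E\,\w^\top\cT(\y)=n-\Delta$.
Since $\cP(\y)-\bxi=\w-\cT(\y)$ and $\E\|\cT(\y)\|_2^2=n$, we obtain \eqref{eq:otrisk}.

Let $V=\gamma(\Psi(\y))\det\nabla\Psi(\y)/p(\y)$.
As $\Psi$ is injective, a change of variables gives $\E V\leq1$.
By the formula for $p$ in Theorem~\ref{thm:ot},
\begin{equation*}
V-1\geq\ln V\geq\tfrac12\|\cT(\y)\|_2^2-\tfrac12\|\Psi(\y)\|_2^2+L .
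\end{equation*}
Taking expectations proves \eqref{eq:entropy}.
\end{IEEEproof}

The next three lemmas use standard arguments and are proved in Appendix-\ref{app:lemmas}.
The first is a minimax principle that passes from priors to individual images.

\begin{lemma}
\label{lem:minimax}
Let $\beta\colon\R^n\to[0,\infty)$, and suppose that $\Delta\leq\E\beta(\bxi)$ for every finitely supported prior.
Then for each $\alpha\geq0$, there exists $\cP\in\cC$ such that
\begin{equation*}
\mse_1(\cP,\bxi)+\alpha\,\E\,\w^\top\cP(\bxi+\w)\leq(2+\alpha)\,\beta(\bxi)\qquad\forall\,\bxi\in\R^n .
\end{equation*}
Both terms on the left are nonnegative.
\end{lemma}

The second allows us to control the Jacobian of a denoiser by its error.

\begin{lemma}
\label{lem:smooth}
Let $\cD$ be Lipschitz, let $\tD(\y):=\E\,\cD(\y+\w)$, and let $g$ be a regularizer.
For every $\bxi\in\R^n$,
\begin{gather}
\mse_1(\tD,\bxi)\leq\mse_{\sqrt2}(\cD,\bxi),\qquad
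\E\,\|\nabla\tD(\bxi+\w)\|_F^2\leq\tfrac12\mse_{\sqrt2}(\cD,\bxi),\label{eq:smooth}\\
\mse_{\sqrt2}(\prox_{\sqrt2g},\bxi)\leq2\mse_1(\prox_g,\bxi).\label{eq:rescale}
\end{gather}
\end{lemma}

The third is the source of the logarithm.

\begin{lemma}
\label{lem:det}
Let $0<\tau\leq1/3$, and let $\X$ be a real square matrix whose eigenvalues have real parts at most $1-\tau$.
Then $\det(\I-\X)>0$ and
\begin{equation*}
\ln\det(\I-\X)\geq-\tr\X-\ln(1/\tau)\,\|\X\|_F^2 .
\end{equation*}
\end{lemma}

\subsection{Symmetrization of Nonlinear Denoisers}
We can now state our main result. Let
\begin{equation*}
\Gamma(\kappa):=2\big(3+\sqrt{\ln\kappa}\big)^2 .
\end{equation*}

\begin{theorem}
\label{thm:main}
Let $\cD\colon\R^n\to\R^n$ be $\kappa$-pseudocontractive and let $\sigma>0$.
Then there is a closed proper convex function $g$ such that
\begin{equation*}
\mse_\sigma(\prox_g,\bxi)\leq\Gamma(\kappa)\,\mse_\sigma(\cD,\bxi)\qquad\forall\,\bxi\in\R^n .
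\end{equation*}
\end{theorem}

The idea is that $\H(\id-\cD)$ and $\cT$ are both monotone in the Euclidean sense, so a positive combination of them is injective and can be used in \eqref{eq:entropy}.
The matrix $\H$ then enters through a determinant, and we never have to compare $\|\cdot\|_\H$ with $\|\cdot\|_2$ on the error itself.

\begin{IEEEproof}
Take $\sigma=\sqrt2$, and let $\H$ be as in \eqref{eq:pseudo}.
The map $\tD$ of Lemma~\ref{lem:smooth} is smooth and Lipschitz, and it inherits \eqref{eq:pseudo} by averaging.
Fix a finitely supported prior, and let $\y$, $\cT$, $\Q$, and $\Delta$ be as in \eqref{eq:Delta}. Put
\begin{equation*}
\u:=\tD(\y)-\bxi,\qquad\J:=\nabla\tD(\y),\qquad d:=\tfrac12\,\E\mse_{\sqrt2}(\cD,\bxi).
\end{equation*}
By \eqref{eq:smooth},
\begin{equation}
\label{eq:d}
\E\,\|\u\|_2^2\leq2d,\qquad\E\,\|\J\|_F^2\leq d .
\end{equation}
Let $z:=3+\sqrt{\ln\kappa}$ and $t:=1/z\leq1/3$.
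We will show that $\Delta\leq z^2d$.

\emph{Step 1: An injective map.}
Let $\K:=(\H+t\I)^{-1}\H$, which is symmetric with $\mathbf{0}\prec\K\prec\I$, and define
\begin{equation*}
\Psi:=\K(\id-\tD)+(\I-\K)\cT=(\H+t\I)^{-1}\big(\H(\id-\tD)+t\cT\big).
\end{equation*}
The map $\H(\id-\tD)$ is monotone by \eqref{eq:pseudo}, and $\cT$ is strictly monotone.
Hence $\Psi$ is injective. It is also Lipschitz and $C^1$.

We have $\y-\tD(\y)=\w-\u$.
Convexity of the square, applied in an eigenbasis of $\K$, gives
\begin{equation*}
\|\Psi(\y)\|_2^2\leq(\w-\u)^\top\K(\w-\u)+\cT(\y)^\top(\I-\K)\cT(\y).
\end{equation*}
Since $\w$ and $\cT(\y)$ are standard Gaussian and $\E\,\w^\top\K\u=\E\tr(\K\J)$, it follows from \eqref{eq:d} that
\begin{equation}
\label{eq:moment}
\tfrac12\big(\E\,\|\Psi(\y)\|_2^2-n\big)\leq d-\E\tr(\K\J).
\end{equation}

\emph{Step 2: Factorization of its Jacobian.}
The matrix $\M:=\H(\I-\J)$ satisfies $\v^\top\M\v\geq0$ for all $\v$.
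Therefore $\N:=t(\M+t\I)^{-1}$ exists and satisfies $\|\N\v\|_2^2\leq\v^\top\N\v$.
This implies
\begin{equation}
\label{eq:N}
\|\N\|_2\leq1,\qquad\|\I-\N\|_2\leq1 .
\end{equation}
Since $\M+t\I=(\H+t\I)(\I-\K\J)$, we get
\begin{equation}
\label{eq:factor}
\nabla\Psi(\y)=(\H+t\I)^{-1}(\M+t\I-t\Q)=(\I-\K\J)(\I-\N\Q).
\end{equation}

\emph{Step 3: The first factor.}
Suppose $\K\J\v=\lambda\v$ for a nonzero complex vector $\v$.
Then $\H\J\v=\lambda(\H+t\I)\v$, while $\operatorname{Re}(\v^*\H\J\v)\leq\v^*\H\v$. Hence
\begin{equation*}
\operatorname{Re}\lambda\leq\frac{\v^*\H\v}{\v^*(\H+t\I)\v}\leq\frac{\kappa}{\kappa+t}.
\end{equation*}
We apply Lemma~\ref{lem:det} with $\tau=t/(\kappa+t)$, and use $\|\K\J\|_F\leq\|\J\|_F$.
This shows that $\det(\I-\K\J)>0$ and
\begin{equation}
\label{eq:first}
\ln\det(\I-\K\J)\geq-\tr(\K\J)-\ln(1+\kappa z)\,\|\J\|_F^2 .
\end{equation}

\emph{Step 4: The second factor.}
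We have $\|\N\Q\|_2\leq\|\Q\|_2<1$, so $\det(\I-\N\Q)>0$.
H\"older's inequality for Schatten norms and \eqref{eq:N} give $\tr\big((\N\Q)^k\big)\leq\tr(\Q^k)$ for every $k\geq1$. Therefore
\begin{equation*}
\ln\det(\I-\N\Q)-\ln\det(\I-\Q)=\sum_{k\geq1}\frac{\tr(\Q^k)-\tr\big((\N\Q)^k\big)}{k}\geq\tr\Q-\tr(\N\Q).
\end{equation*}
Multiplying $(\M+t\I)\N=t\I$ on the left by $\H^{-1}$ yields the identity
\begin{equation*}
\N=\J\N+t\,\H^{-1}(\I-\N).
\end{equation*}
The last term has spectral norm at most $t$, and $\|\N\Q\|_F^2\leq\tr(\Q^2)\leq\tr\Q$.
Hence $\tr(\N\Q)\leq\|\J\|_F\sqrt{\tr\Q}+t\tr\Q$, and
\begin{equation}
\label{eq:second}
\ln\det(\I-\N\Q)-\ln\det(\I-\Q)\geq(1-t)\tr\Q-\|\J\|_F\sqrt{\tr\Q}.
\end{equation}

\emph{Step 5: Conclusion.}
Let $L$ be the sum of the right sides of \eqref{eq:first} and \eqref{eq:second}.
It is bounded, and by \eqref{eq:factor} it can be used in \eqref{eq:entropy}.
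The term $\E\tr(\K\J)$ cancels against the one in \eqref{eq:moment}.
Using \eqref{eq:d} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:key}
(1-t)\Delta-\sqrt{d\Delta}\leq\big(1+\ln(1+\kappa z)\big)\,d .
\end{equation}
Suppose that $\Delta>z^2d$.
Then $\sqrt{d\Delta}\leq t\Delta$, so the left side of \eqref{eq:key} is at least
\begin{equation*}
(1-2t)\Delta>z(z-2)\,d=\big(\ln\kappa+4\sqrt{\ln\kappa}+3\big)\,d .
\end{equation*}
However, $1+\ln(1+\kappa z)\leq1+\ln\kappa+\ln(4+\sqrt{\ln\kappa})\leq\ln\kappa+\sqrt{\ln\kappa}+3$, a contradiction.
Thus $\Delta\leq z^2d=\tfrac14\Gamma(\kappa)\,\E\mse_{\sqrt2}(\cD,\bxi)$ for every finitely supported prior.

By Lemma~\ref{lem:minimax}, for each $\alpha\geq0$ there is a regularizer $g_\alpha$ such that, for all $\bxi\in\R^n$,
\begin{equation}
\label{eq:alpha}
\mse_1(\prox_{g_\alpha},\bxi)+\alpha\,\E\,\w^\top\prox_{g_\alpha}(\bxi+\w)\leq\frac{2+\alpha}{4}\,\Gamma(\kappa)\mse_{\sqrt2}(\cD,\bxi).
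\end{equation}
By \eqref{eq:rescale}, the theorem holds with $g=\sqrt2\,g_0$.
\end{IEEEproof}

\begin{remark}
For a linear denoiser $\W$, the factor can be taken to be $1$ \cite{cohen}.
Indeed, let $\S=((\I-\W)^\top(\I-\W))^{1/2}$.
The denoiser $\I-\S$ has the same squared bias as $\W$, and no larger variance because $\tr\S\geq\tr(\I-\W)$.
Setting its negative eigenvalues to zero increases neither term and gives a standard proximal map.
\end{remark}

For nonlinear denoisers, the logarithm is necessary, and so is the constant $2$.

\begin{theorem}
\label{thm:sharp}
Let $0<\varepsilon<1$.
For all sufficiently large $\kappa$, with $n=\lfloor\kappa/\ln^3\kappa\rfloor+1$ and $\H=\mathrm{diag}(\kappa,1,\ldots,1)$, there exist a regularizer $\Phi$ on $\R^n$ and images $\bxi_0,\ldots,\bxi_{n-1}$ such that
\begin{equation*}
\max_j\,\mse_1(\prox_{\Phi,\H},\bxi_j)\leq1+\varepsilon,\qquad\max_j\,\mse_1(\cP,\bxi_j)\geq(2-\varepsilon)\ln\kappa
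\end{equation*}
for every $1$-pseudocontractive $\cP$, and in particular for every standard proximal map $\cP$.
\end{theorem}
\begin{IEEEproof}
See Appendix-\ref{app:sharp}.
\end{IEEEproof}

Consequently, the smallest dimension-independent factor in Theorem~\ref{thm:main} is $(2+o(1))\ln\kappa$.
This remains true if $\cD$ is restricted to scaled proximal maps with diagonal $\H$, which is the type of scaling that arises for kernel denoisers.

\subsection{Denoisers without a Fixed Inner Product}
The images in Theorem~\ref{thm:sharp} have very large intensities.
For images of bounded intensity, no inner product is needed.
The hypothesis in part (i) below is the passivity assumption of \cite{red}.
It holds, in particular, if each Jacobian satisfies the condition of \cite{gac}, with a scaling matrix that may vary from point to point.

\begin{theorem}
\label{thm:anynorm}
Let $\cD$ be Lipschitz, $\sigma>0$, and $0<\tau\leq1/3$.
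\begin{enumerate}[(i)]
\item If $\cD$ is $C^1$ and $\nabla\cD$ has spectral radius at most $1$ everywhere, then there is a regularizer $g$ such that, for all $\bxi$,
\begin{equation*}
\mse_\sigma(\prox_g,\bxi)\leq2\mse_\sigma(\cD,\bxi)+2\sigma^2\ln(1/\tau)\,\E\,\|\nabla\cD(\bxi+\sigma\w)\|_F^2+2\tau^2\|\bxi\|_2^2 .
\end{equation*}
\item If $\cD$ is nonexpansive in some norm on $\R^n$, or is a cascade, then there is a regularizer $g$ such that, for all $\bxi$,
\begin{equation*}
\mse_\sigma(\prox_g,\bxi)\leq\big(4+2\ln(1/\tau)\big)\mse_\sigma(\cD,\bxi)+4\tau^2\|\bxi\|_2^2 .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Take $\sigma=1$ and $\Psi:=\id-(1-\tau)\cD$.
The Jacobian of $\Psi$ is bounded and has determinant at least $\tau^n$, so its inverse is uniformly bounded.
By Hadamard's theorem \cite[Th.~5.3.10]{ortega}, a $C^1$ map with this property is a bijection of $\R^n$.

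Fix a finitely supported prior, and let $\u=\cD(\y)-\bxi$ and $\J=\nabla\cD(\y)$.
By Lemma~\ref{lem:det} and $-\ln\det(\I-\Q)\geq\tr\Q$, we may use
$L=\tr\Q-(1-\tau)\tr\J-\ln(1/\tau)\|\J\|_F^2$ in \eqref{eq:entropy}.
Since $\Psi(\y)=\w+\tau\bxi-(1-\tau)\u$,
\begin{equation*}
\tfrac12\big(\E\,\|\Psi(\y)\|_2^2-n\big)\leq-(1-\tau)\,\E\tr\J+\tau^2\,\E\|\bxi\|_2^2+\E\|\u\|_2^2 .
\end{equation*}
Therefore $\Delta\leq\E\|\u\|_2^2+\ln(1/\tau)\,\E\|\J\|_F^2+\tau^2\,\E\|\bxi\|_2^2$.
Apply Lemma~\ref{lem:minimax} with $\alpha=0$.

(ii) Take $\sigma=\sqrt2$.
In the first case, $\tD$ is nonexpansive in the same norm as $\cD$.
In the second, $\nabla\tD$ is block triangular in a fixed basis, with diagonal blocks of norm at most $1$.
In both cases, part (i) applies to $\tD$ at noise level $1$.
The claim follows from \eqref{eq:smooth} and \eqref{eq:rescale}.
\end{IEEEproof}

For intensities in $[0,255]$, the choice $\tau=1/510$ in part (ii) gives a factor below $17$ and an additive squared error of at most $1$ per pixel, whatever the norm.

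\section{Consequences for PnP Algorithms}
\label{sec:pnp}
A symmetrized denoiser $\prox_g$ can be used in standard PnP-FISTA or PnP-ADMM.
These are then the classical algorithms for $f+\rho g$, and no scaling of the updates is required.
We now show that, for Gaussian measurements, the accuracy of the original denoiser also controls the reconstruction error.
The passage from proximal denoising to reconstruction follows the Gaussian-width approach of \cite{crpw,oymak}.

\begin{corollary}
\label{cor:cs}
Let $\cD$ be $\kappa$-pseudocontractive and $\sigma>0$.
There is a regularizer $g$, depending only on $\cD$ and $\sigma$, with the following property.
Let $\bxi\in\R^n$ and $\delta>0$ satisfy $\delta^2\geq\Gamma(\kappa)\mse_\sigma(\cD,\bxi)$.
Let $\A$ have $m\geq72\,\delta^2/\sigma^2$ rows and independent $N(0,1/m)$ entries.
Then with probability at least $1-2e^{-m/50}$, for all $\b$ and all $\eta\geq\|\b-\A\bxi\|_2+2\delta$, every minimizer $\hat\x$ of $g$ subject to $\|\A\x-\b\|_2\leq\eta$ satisfies $\|\hat\x-\bxi\|_2\leq9\eta$.
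\end{corollary}
\begin{IEEEproof}
See Appendix-\ref{app:cs}.
\end{IEEEproof}

When $\cD=\prox_{\Phi,\H}$, the scaled algorithms of \cite{gac} regularize with $\Phi$ itself.
There is no similar guarantee for this choice.

\begin{proposition}
\label{prop:fail}
For large $\kappa$, let $n$, $\Phi$, and $\bxi=\bxi_{n-1}$ be as constructed in Theorem~\ref{thm:sharp}.
Let $\A$ have $m\leq n-3$ rows and independent $N(0,1/m)$ entries.
With probability at least $1-1/\ln^2\kappa$, the following holds: for every $\rho>0$ and every proper loss $f$ that depends on $\x$ only through $\A\x$, each minimizer of $f+\rho\Phi$ is at distance at least $2^n$ from $\bxi$.
\end{proposition}
\begin{IEEEproof}
See Appendix-\ref{app:fail}.
\end{IEEEproof}

For the same denoiser and image, with exact data, Corollary~\ref{cor:cs} gives an error of $O(\sqrt{\ln\kappa})$ from $O(\ln\kappa)$ measurements.
Thus, an accurate denoiser and an exact convex objective do not together ensure an accurate reconstruction by scaled PnP, even when a good convex regularizer exists.

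\section{Conclusion}
\label{sec:conc}
We determined what the change of norm used for non-symmetric linear denoisers provides in the nonlinear setting.
With no bound on the condition number, it produces exactly the cascades in the limit.
With condition number $\kappa$, it can reduce the Gaussian denoising error by a factor of $(2+o(1))\ln\kappa$ relative to standard convex regularization, and by no more.
Our regularizers are obtained from optimal transport and a compactness argument.
It remains open whether one with comparable accuracy can be computed efficiently from the denoiser.

\appendix
\subsection{Proof of Theorem~\ref{thm:closure}}
\label{app:closure}
If $\S$ is invertible and $\cD=\prox_{\Phi,\H}$, then $\S\cD\S^{-1}$ is the $(\S^{-\top}\H\S^{-1})$-scaled proximal map of $\Phi\circ\S^{-1}$.
We may therefore change basis freely.

\begin{IEEEproof}
(i) $\Rightarrow$ (ii):
Let $\cD^{(t)}=\prox_{\Phi_t,\H_t}$ converge to $\cD$, which is then continuous.
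Order the eigenvalues of $\H_t$ as $h_{t,1}\geq\cdots\geq h_{t,n}$.
Along a subsequence, orthonormal eigenbases converge, and so do the ratios $h_{t,i+1}/h_{t,i}$.
Start a new block whenever this ratio tends to $0$, and let $c_{t,k}$ be the first eigenvalue of block $k$.
Then $c_{t,k+1}/c_{t,k}\to0$, and $\H_t=\S_t^\top\mathrm{diag}(c_{t,k}\I)\,\S_t$ for matrices $\S_t$ that converge to an invertible $\S$.
Since $\S_t\cD^{(t)}\S_t^{-1}\to\S\cD\S^{-1}$ locally uniformly, we may assume that $\H_t=\mathrm{diag}(c_{t,k}\I)$.

If $\y$ and $\y'$ agree in the first $k<B$ blocks, nonexpansiveness gives
\begin{equation*}
c_{t,k}\,\|\cD^{(t)}_k(\y)-\cD^{(t)}_k(\y')\|_2^2\leq c_{t,k+1}\|\y-\y'\|_2^2 .
\end{equation*}
Hence $\cD_k(\y)=\cD_k(\y')$.
Next, fix all blocks except $\y_k$.
By Theorem~\ref{thm:moreau}, the map $\y_k\mapsto\cD^{(t)}_k(\y)$ is nonexpansive and is the gradient of a convex function.
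It is thus a standard proximal map, and so is its limit.

(ii) $\Rightarrow$ (i):
Fix a compact set of inputs.
We claim that on this set, $\cD_k$ can be uniformly approximated by $\frac12\y_k+\nabla_{\y_k}u_k$, where
\begin{equation}
\label{eq:uk}
u_k=u_k(\y_1,\ldots,\y_k)\text{ is smooth with compact support},\qquad\sup\|\nabla^2_{\y_k\y_k}u_k\|_2<\tfrac12 .
\end{equation}
Write $\z=(\y_1,\ldots,\y_{k-1})$ and $\v=\y_k$.
The function $\varphi(\z,\v)=\int_0^1\v^\top\cD_k(\z,\theta\v)\,d\theta$ is continuous.
It is convex in $\v$, with nonexpansive gradient $\cD_k$.
Let $u$ be a mollification of $(1-2\delta)(\varphi-\frac14\|\v\|_2^2)$.
Then $\|\nabla^2_{\v\v}u\|_2\leq\frac12-\delta$, and $\frac12\v+\nabla_{\v}u$ approximates $\cD_k$ when $\delta$ and the mollification radius are small.

Multiply $u$ by a smooth, compactly supported function of $\z$ with values in $[0,1]$ that equals $1$ on the inputs in question.
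The Hessian bound is preserved.
For $\|\v\|_2\geq1$, we now have $|u|\leq C\|\v\|_2^2$ and $\|\nabla_{\v}u\|_2\leq C\|\v\|_2$, uniformly in $\z$.
Finally, multiply by $\chi(\ln\|\v\|_2/\ln R)$, where $\chi\colon\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$.
The $j$-th derivatives of this factor are $O(\|\v\|_2^{-j}/\ln R)$ for $j=1,2$.
The Hessian bound thus increases by $O(1/\ln R)$, and a large $R$ gives \eqref{eq:uk}.

Now let $\H=\mathrm{diag}(\varepsilon^{2k}\I)$ and $\psi=\sum_k\varepsilon^{2k}\big(\frac14\|\y_k\|_2^2+u_k\big)$.
The contribution of $u_k$ to block $(i,j)$ of $\H^{-1/2}\nabla^2\psi\,\H^{-1/2}$ is $\varepsilon^{2k-i-j}\nabla^2_{\y_i\y_j}u_k$ for $i,j\leq k$, and zero otherwise.
Up to a uniform $O(\varepsilon)$ error, this matrix is therefore block diagonal with blocks $\frac12\I+\nabla^2_{\y_k\y_k}u_k$.
By \eqref{eq:uk}, $\mathbf{0}\preceq\nabla^2\psi\preceq\H$ for small $\varepsilon$.
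So $\H^{-1}\nabla\psi$ is a scaled proximal map by Theorem~\ref{thm:moreau}.
Its $k$-th block is $\frac12\y_k+\nabla_{\y_k}u_k+O(\varepsilon^2)$, as required.
\end{IEEEproof}

\subsection{Proofs of the Auxiliary Lemmas}
\label{app:lemmas}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:minimax}]
For $\cP\in\cC$, monotonicity gives $\E\,\w^\top\cP(\bxi+\w)=\E\,\w^\top(\cP(\bxi+\w)-\cP(\bxi))\geq0$.
Let $G(\cP,\bxi)$ be the left side of the desired inequality minus the right side.
It is convex in $\cP$.
By dominated convergence, it is also continuous on $\cC$ under locally uniform convergence.
Since $\|\cP(\bxi)-\bxi\|_2\leq\sqrt{\mse_1(\cP,\bxi)}+\sqrt n$, the Arzel\`a--Ascoli theorem shows that the sets
\begin{equation*}
\cC_{\bxi,\varepsilon}:=\{\cP\in\cC:G(\cP,\bxi)\leq\varepsilon\},\qquad\bxi\in\R^n,\ \varepsilon>0,
\end{equation*}
are compact.
It suffices to show that finitely many of them always intersect.

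Suppose that $\bigcap_{j=1}^q\cC_{\bxi_j,\varepsilon}$ is empty.
Consider the vectors $\v\in\R^q$ for which some $\cP\in\cC$ satisfies $G(\cP,\bxi_j)\leq v_j$ for all $j$.
They form a convex set that is disjoint from $(-\infty,\varepsilon)^q$.
A separating hyperplane gives a probability vector $(\mu_j)$ with $\sum_j\mu_jG(\cP,\bxi_j)\geq\varepsilon$ for all $\cP\in\cC$.
For this prior, however, the map in Lemma~\ref{lem:transport} gives $\sum_j\mu_jG(\cP,\bxi_j)=(2+\alpha)(\Delta-\E\beta(\bxi))\leq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:smooth}]
Let $\cD(\bxi+\sqrt2\w)-\bxi=\sum_{k\geq0}F_k(\w)$ be the orthogonal decomposition into Hermite components of degree $k$.
Mehler's formula gives $\tD(\bxi+\w)-\bxi=\sum_k2^{-k/2}F_k(\w)$.
The Jacobians $\nabla F_k$ are also orthogonal, with $\E\|\nabla F_k\|_F^2=k\,\E\|F_k\|_2^2$.
Thus \eqref{eq:smooth} follows from $2^{-k}\leq1$ and $k2^{-k}\leq\frac12$.

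Next, fix $\w$ and let $a=\sqrt2$.
Put $\u=\prox_g(\bxi+\w)-\bxi$ and $\v=\prox_{ag}(\bxi+a\w)-\bxi$.
Then $\w-\u\in\partial g(\bxi+\u)$ and $\w-\v/a\in\partial g(\bxi+\v)$.
By monotonicity of $\partial g$ and the Cauchy--Schwarz inequality,
\begin{equation*}
0\geq(\v/a-\u)^\top(\v-\u)\geq\big(\|\v\|_2/a-\|\u\|_2\big)\big(\|\v\|_2-\|\u\|_2\big).
\end{equation*}
Hence $\|\v\|_2\leq a\|\u\|_2$, which proves \eqref{eq:rescale}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:det}]
The real eigenvalues of $\X$ are less than $1$ and the others occur in conjugate pairs, so $\det(\I-\X)>0$.
Let $a_i$ be the real part of the eigenvalue $\lambda_i$. Then
\begin{equation*}
\ln\det(\I-\X)+\tr\X\geq\sum_i\big(\ln(1-a_i)+a_i\big)=-\sum_ia_i^2\,c(a_i),\qquad c(a):=\int_0^1\frac{s\,ds}{1-as}.
\end{equation*}
The function $c$ is increasing on $(-\infty,1)$.
For $a=1-\tau\geq2/3$, comparison of the power series gives
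\begin{equation*}
\ln(1/\tau)-c(a)=-\frac12+\sum_{j\geq1}\frac{2a^j}{j(j+2)}\geq-\frac12+\frac{2a}{3}+\frac{a^2}{4}>0 .
\end{equation*}
Finally, $\sum_ia_i^2\leq\sum_i|\lambda_i|^2\leq\|\X\|_F^2$ by Schur's inequality.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
In the construction, one pixel identifies the image.
The scaled proximal map reads this pixel and removes the noise from all the others.
A standard proximal map cannot do so without a large bias.

\begin{IEEEproof}
Let $\ell=\ln\kappa$ and $N=n-1=\lfloor\kappa/\ell^3\rfloor$. All limits are as $\kappa\to\infty$.
Write $\x=(x_0,\x')\in\R\times\R^N$, with standard basis $\e_0,\ldots,\e_N$. Set
\begin{equation*}
t_0=0,\qquad t_j=2^jN,\qquad c_j=\tfrac12(t_{j-1}+t_j)\qquad(1\leq j\leq N).
\end{equation*}
The images are $\bxi_0=\mathbf{0}$ and $\bxi_j=t_j(\e_0+\ell\e_j)$ for $j\geq1$.
The regularizer is
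\begin{equation}
\label{eq:Phi}
\Phi:=\max_{0\leq j\leq N}\Phi_j,\qquad\Phi_j(\x):=16\ell^2\sum_{i=1}^j(x_0-c_i)+\ell\,\|\x'-\bxi_j'\|_1 .
\end{equation}

\emph{Error of the scaled proximal map.}
Suppose $|x_0-t_j|\leq2\ell$. Let $k\neq j$ and $i=\max(j,k)$.
The affine part of $\Phi_j(\x)-\Phi_k(\x)$ is a sum of positive terms, one of which is
\begin{equation*}
16\ell^2|x_0-c_i|\geq16\ell^2(t_i/4-2\ell)\geq2\ell^2t_i .
\end{equation*}
The $\ell_1$ terms differ by at most $\ell\|\bxi_j'-\bxi_k'\|_1=\ell^2(t_j+t_k)<2\ell^2t_i$.
Hence $\Phi(\x)=\Phi_j(\x)$.
In particular, for $|s|\leq2\ell$,
\begin{equation*}
\partial\Phi(\bxi_j+s\e_0)\supseteq\{16\ell^2j\}\times[-\ell,\ell]^N .
\end{equation*}
Let $\cD=\prox_{\Phi,\H}$, and note that $16\ell^2j/\kappa\leq16/\ell$.
The optimality condition $\H(\y-\x)\in\partial\Phi(\x)$ now shows that
\begin{equation*}
\cD(\bxi_j+\w)=\bxi_j+(w_0-16\ell^2j/\kappa)\,\e_0\qquad\text{whenever }\|\w\|_\infty\leq\ell .
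\end{equation*}
This event contributes at most $1+256/\ell^2$ to the error.
Its complement has probability at most $2ne^{-\ell^2/2}$.
Since $\cD$ is $\sqrt\kappa$-Lipschitz, we always have $\|\cD(\bxi_j+\w)-\bxi_j\|_2\leq\sqrt\kappa\|\w\|_2+16/\ell$.
By the Cauchy--Schwarz inequality, the complement contributes $O(\kappa n^{3/2}e^{-\ell^2/4})=o(1)$.
Thus $\max_j\mse_1(\cD,\bxi_j)\leq1+o(1)$.

\emph{Error of a $1$-pseudocontractive map.}
Let $a=\sqrt{(2-\varepsilon)\ell}$, and suppose that $\mse_1(\cP,\bxi_j)\leq a^2$ for all $j$.
The residual $r=\id-\cP$ is monotone.
There is a vector $\v\in\R^n$ such that
\begin{equation}
\label{eq:typical}
\|\cP(\v)\|_2^2\leq2a^2,\qquad\|\v\|_2\leq2\sqrt n,\qquad|v_0|\leq\sqrt\ell,\qquad\#\{k\geq1:v_k\geq a+2\}\geq\ell^2 .
\end{equation}
Indeed, a standard Gaussian vector satisfies the first condition with probability at least $1/2$, by Markov's inequality at $\bxi_0=\mathbf{0}$.
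It satisfies the others with probability tending to $1$; for the last one, the count is binomial with mean $\kappa^{\varepsilon/2+o(1)}$.

Fix such a $\v$ and an index $k\geq1$.
The mean $\bar r_k=\E\,r(\bxi_k+\w)$ has norm at most $a$, and $\E\,\w^\top r(\bxi_k+\w)\leq n+a\sqrt n$.
Apply monotonicity to the points $\bxi_k+\w$ and $\v$, and average over $\w$:
\begin{equation*}
0\leq\big(\bar r_k-r(\v)\big)^\top(\bxi_k-\v)+n+a\sqrt n .
\end{equation*}
Since $\|r(\v)\|_2=O(\sqrt n)$, this gives $r(\v)^\top\bxi_k\leq a\|\bxi_k\|_2+O(n)$, with an absolute implied constant.
Divide by $\ell t_k\geq\ell N$ and use $|r(\v)_0|=O(\sqrt\ell)$ to get
\begin{equation*}
r(\v)_k\leq a\sqrt{1+\ell^{-2}}+O(\ell^{-1/2})\leq a+1
\end{equation*}
for large $\kappa$, uniformly in $k$ and $\cP$.
By \eqref{eq:typical}, at least $\ell^2$ coordinates of $\cP(\v)=\v-r(\v)$ are then at least $1$.
This contradicts $\|\cP(\v)\|_2^2\leq2a^2\leq4\ell$.
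\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:cs}}
\label{app:cs}
We use Gordon's inequality \cite{gordon} in the following form; see \cite[Sec.~3]{crpw}.
Let $\mathcal{U}$ be a nonempty closed set of unit vectors, $\omega=\E\sup_{\u\in\mathcal{U}}\w^\top\u$, and $\theta>0$.
With probability at least $1-e^{-\theta^2/2}$,
\begin{equation}
\label{eq:gordon}
\sqrt m\,\inf_{\u\in\mathcal{U}}\|\A\u\|_2\geq\frac{m}{\sqrt{m+1}}-\omega-\theta .
\end{equation}

\begin{IEEEproof}
Take $\sigma=\sqrt2$, and let $g=g_2$ be given by \eqref{eq:alpha}.
Put $\z=\prox_g(\bxi+\w)$ and $\bar\z=\E\z$.
By \eqref{eq:alpha}, $\E\|\z-\bxi\|_2^2\leq\delta^2$ and $\E\,\w^\top\z\leq\delta^2/2$.
In particular, $\|\bar\z-\bxi\|_2\leq\delta$.
The variable $g(\z)$ grows at most quadratically in $\w$, and $g(\bar\z)\leq\E g(\z)$ by Jensen's inequality.

Let $\mathcal{U}$ be the set of unit vectors $\u$ with $g(\bar\z+\delta\u)\leq g(\bar\z)$.
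Since $\bxi+\w-\z\in\partial g(\z)$, every $\u\in\mathcal{U}$ satisfies
\begin{equation*}
\delta\,\w^\top\u\leq g(\bar\z)-g(\z)+\delta\|\z-\bxi\|_2+(\bxi+\w-\z)^\top(\z-\bar\z).
\end{equation*}
The last term has mean $\E\,\w^\top\z-\E\|\z-\bar\z\|_2^2\leq\delta^2/2$.
Thus, if $\mathcal{U}$ is nonempty, $\omega\leq3\delta/2\leq\sqrt m/4$, because $m\geq36\delta^2$.
By \eqref{eq:gordon} with $\theta=\sqrt m/5$, we have $\|\A\u\|_2\geq1/4$ for all $\u\in\mathcal{U}$, with probability at least $1-e^{-m/50}$.
By Gaussian concentration, $\|\A(\bar\z-\bxi)\|_2\leq2\delta$ with probability at least $1-e^{-m/2}$.

On these events, $\bar\z$ is feasible.
Hence $\v=\hat\x-\bar\z$ satisfies $g(\bar\z+\v)\leq g(\bar\z)$ and $\|\A\v\|_2\leq2\eta$.
If $\|\v\|_2\geq\delta$, then $\v/\|\v\|_2\in\mathcal{U}$ by convexity, and so $\|\v\|_2\leq8\eta$.
In either case, $\|\hat\x-\bxi\|_2\leq8\eta+\delta\leq9\eta$.
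\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:fail}}
\label{app:fail}
\begin{IEEEproof}
We use the notation of Appendix-\ref{app:sharp}.
Write $\A=[\a\ \ \A']$, and let $\v'$ be the minimum-norm solution of $\A'\v'=\a$.
Then $\v=(-1,\v')$ lies in the null space of $\A$.
The formula for the mean of an inverse Wishart matrix gives $\E\|\v'\|_2^2=m/(N-m-1)\leq N$.
By Markov's inequality, $\|\v'\|_2\leq\ell\sqrt N$ with probability at least $1-\ell^{-2}$, and then $\|\v'\|_1\leq\ell N$.

Suppose $x_0\geq7t_N/8$. Since $c_N=3t_N/4$, \eqref{eq:Phi} gives
\begin{equation*}
\Phi_N(\x)-\Phi_k(\x)\geq2\ell^2t_N-\ell^2(t_N+t_k)>0\qquad(k<N).
\end{equation*}
So $\Phi=\Phi_N$ near $\x$, and its directional derivative along $\v$ is at most $-16\ell^2N+\ell\|\v'\|_1<0$.
As $f$ is constant along $\v$, such an $\x$ is not a minimizer.
Every minimizer therefore has $x_0<7t_N/8$, and its distance from $\bxi_N$ is at least $t_N/8\geq2^n$.
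\end{IEEEproof}

\end{document}
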